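# What Slowly Cooled StochColor Computes: A Threshold from Rapid Mixing to PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** StochColor partitions a graph by annealing a coloring process with $q$ colors and noise $\beta$, with the aim of finding its most likely state. That state is monochromatic. This paper asks what the algorithm computes instead, in the limit of slow cooling to a fixed final temperature $T$. For two colors the answer changes exactly at $T=1-\beta$. For $T\ge 1-\beta$ the limiting law can be sampled in polynomial time on every weighted graph. For $T<1-\beta$ it is PSPACE-complete to approximate, within a small additive constant, the probability that two adjacent vertices end in the same part. Hardness holds on simple, undirected, unweighted graphs of unbounded degree, with the update order given in the input. For $q\ge3$ it holds whenever $T\le1-\beta$, which includes the recommended values of $q$, $\beta$ and $T$.

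*Key words and phrases.* Graph partitioning, noisy voter model, simulated annealing, computational threshold.

## 1. Introduction

StochColor (Pathak et al. 2010) defines the best partition of a graph through the most likely state of a noisy coloring process. On a connected graph this state has a single color (Lemma 1), yet the algorithm returns useful partitions. Its annealing step raises the update probabilities at each vertex to the power $1/T$. For a reversible Gibbs sampler this would temper the stationary law, but the coloring process is not reversible in general. It is therefore natural to ask what the annealing converges to, and whether it minimizes some other energy.

For two colors, the complexity of the limit is determined here at every temperature. The chain mixes rapidly when $T\ge1-\beta$ (Theorem 1), and its two-point correlations are PSPACE-complete to approximate when $T<1-\beta$ (Theorem 2). Hardness extends to any fixed number of colors. In the hard range, no polynomial-time computable energy describes the limit unless $\mathrm{PSPACE}=\mathrm{BPP}^{\mathrm{NP}}$.

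The instances have no directed edges, weights, external fields or fixed vertices, and every vertex follows the same rule. The main difficulty is that influence along an undirected edge runs both ways. It is overcome by a latch that uses the noise of the chain to let a weak input control a strong output, at every temperature in the hard range.

Section 2 reviews earlier work. Section 3 states the results and analyzes the update rule. Section 4 gives the reduction, and Section 5 lists what remains open.

## 2. Related Work

At $T=1$ the process is the noisy voter model (Granovsky and Madras 1995), whose mixing is studied in (Cox et al. 2016) and (Caddeo and Lubetzky 2025). Nonlinear variants have mean-field phase transitions (Llabrés et al. 2025).

The classical computational thresholds concern Gibbs measures and separate polynomial time from NP-hardness (Weitz 2006; Sly 2010). Such measures can be sampled with an NP oracle (Jerrum et al. 1986). The reversible counterpart of the two-color process, the ferromagnetic Ising model, is tractable at every temperature (Jerrum and Sinclair 1993).

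The closest hardness results are for deterministic majority dynamics. Their long-run behavior is PSPACE-complete on directed graphs (Chistikov et al. 2020), and on undirected graphs with block-sequential updates (Goles et al. 2015). With undirected edges and one update at a time, as here, the deterministic problem is in P. Space lower bounds for invariant measures of general noisy maps are given in (Braverman et al. 2015), where the map is designed to compute. Here the rule is fixed and only the ordered graph is chosen.

Several ideas are borrowed. Signal restoration is due to von Neumann (1956), clock-powered copying appears in (Keyes and Landauer 1970), and the latch behaves like a C-element (Muller and Bartky 1959). Clocks and vertex blow-ups are used in (Goles et al. 2015), and phases serve as bits in (Sly 2010). Theorem 1 uses Dobrushin's method, as in (Dyer et al. 2008).

## 3. The Tempered Coloring Process

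**3.1. The slow cooling limit.** Let $G(V,E)$ be undirected, with positive weights, no loops or isolated vertices, and a given vertex order. Fix $q\ge2$ and rationals $\beta\in(0,1)$, $T\in(0,1]$. Let $\Delta\subset\mathbb R^q$ be the probability simplex, with vertices $e_c$ and Euclidean norm $|\cdot|$.

The *field* $F\in\Delta$ at a vertex lists the fractions of its edge weight that lead to each color. StochColor draws color $c$ with probability proportional to $(\beta/q+(1-\beta)F_c)^{1/T}$, that is, from

$$\Phi(F)_c=\frac{(a+F_c)^s}{\sum_j(a+F_j)^s},\qquad s=\frac1T,\quad a=\frac{\beta}{q(1-\beta)}.\tag{3.1}$$

A *sweep* updates every vertex once, in order. The coordinates of $\Phi$ are at least some $\phi_0>0$. Hence $j$ sweeps bring any initial law within total variation distance $(1-\phi_0^{|V|})^j$ of a unique stationary law $\pi_T$.

As the cooling rate tends to 1, any fixed number of final sweeps run at temperatures tending to the final temperature $T$. The output law therefore tends to $\pi_T$. The parts returned are the monochromatic components, so adjacent vertices share a part exactly when they share a color.

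**Lemma 1.** *If $T=1$ and $G$ is connected, the most likely states are exactly the monochromatic colorings. If $q=2$, these colorings are among the most likely states at every $T$.*

*Proof.* At $T=1$ an update draws a fresh uniform color or copies a random neighbor. Tracing copies backwards divides $V$ into random blocks with independent uniform colors. Given the blocks, the colorings constant on them are equally likely and all others are impossible. Every edge lies inside a block with positive probability, which proves the first claim. The same argument applies when vertices are updated in random order.

For $q=2$, the coloring after any number of sweeps is a monotone function of independent uniform variables. Harris's inequality (1960) and color symmetry give, for $B=V\setminus A$,
$$\pi_T(A\equiv1,B\equiv2)\le\pi_T(A\equiv1)\,\pi_T(B\equiv1)\le\pi_T(V\equiv1).$$
**Q.E.D.**

**3.2. High temperature.**

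**Theorem 1.** *If $T>(1-\beta)q^{1-T}$, or if $q=2$ and $T>1-\beta$, the chain is within distance $\epsilon$ of $\pi_T$ after $O(\log(|V|/\epsilon))$ sweeps. If $q=2$ and $T=1-\beta$, then $O(d^2\log(|V|/\epsilon))$ sweeps suffice.*

Here $d$ is the largest number of neighbors of a vertex. The constants depend only on $q,\beta,T$.

*Proof.* Let $\kappa_{vu}$ be the largest total variation change in the update law of $v$ caused by recoloring $u$, and let $\kappa=\max_v\sum_u\kappa_{vu}$. If $\kappa<1$ and every update is coupled optimally, each sweep multiplies the largest disagreement probability by at most $\kappa$. It remains to bound $\kappa$. Let $p_{vu}$ be the fraction of the weight at $v$ carried by $uv$.

Put $y_i=a+F_i$ and $A_i=sy_i^{s-1}/\sum_jy_j^s$. The derivative of $\Phi$ along $e_i-e_j$ is $A_i(e_i-\Phi)-A_j(e_j-\Phi)$. Its total variation norm is at most
$$\max(A_i,A_j)\le s/\|y\|_s\le s(1-\beta)q^{1-T}.$$
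This gives the first case.

For $q=2$ put $x=F_1-F_2$ and $t=\operatorname{artanh}((1-\beta)x)$. Then $\Phi_1-\Phi_2=\tanh(st)$, whose derivative in $x$ is
$$s(1-\beta)\cosh^2t/\cosh^2(st)\le s(1-\beta)(1-cx^2),$$
where $c\ge0$, and $c>0$ if $s>1$. Integrating over an interval of length $2p_{vu}$ gives $\kappa_{vu}\le s(1-\beta)(p_{vu}-cp_{vu}^3/3)$. Hence $\kappa\le s(1-\beta)(1-c/(3d^2))$. **Q.E.D.**

**3.3. Low temperature.** From now on it is assumed that

$$T<1-\beta,\qquad\text{or}\qquad q\ge3\ \text{ and }\ T=1-\beta.\tag{3.2}$$

**Theorem 2.** *Under (3.2) there is $m\in(0,1)$ such that, for every fixed $\epsilon_0\in(0,m^2/4)$, the following promise problem is PSPACE-complete. Given a simple unweighted graph, an order of its vertices and an edge $uv$, decide whether the $\pi_T$-probability that $u$ and $v$ share a part is within $\epsilon_0$ of $1/q$ or within $\epsilon_0$ of $1/q+(1-1/q)m^2$.*

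Consequently, sampling within distance $m^2/5$ of $\pi_T$ in polynomial time would give $\mathrm{PSPACE}=\mathrm{BPP}$. Suppose instead that $\pi_T$ were always within that distance of a law proportional to polynomial-time computable nonnegative integer weights. Such a law can be sampled with an NP oracle (Jerrum et al. 1986), so $\mathrm{PSPACE}=\mathrm{BPP}^{\mathrm{NP}}$ would follow.

The proof uses two lemmas about $\Phi$. The *lead* of color $c$ in $x$ is the concave function $\ell_c(x)=x_c-\max_{j\ne c}x_j$. Let $C_0\ge1$ be a Lipschitz constant of $\Phi$.

**Lemma 2.** *There is $m\in(0,1)$ such that the points $\xi^c=me_c+(1-m)\mathbf 1/q$ are fixed by $\Phi$ and have the following properties.*

*(a) For each $\mu>0$, $\Phi^k\to\xi^c$ uniformly on $\{\ell_c\ge\mu\}$.*

*(b) $\Phi$ contracts a closed ball $B_c$ about $\xi^c$ by a factor $\lambda<1$, and $\ell_c\ge m/2$ on $B_c$.*

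*(c) For $b\in[0,1]$, the only solution of $z=\Phi((1-b)\Phi(z)+b\xi^c)$ with $\ell_c(z)>0$ is $\xi^c$.*

*Proof.* Take $c=1$. For $\ell_1(x)>0$ put $r(x)=x_1/\max_{j\ne1}x_j$ and $r^+(x)=(q-1)x_1/(1-x_1)$. Then $r\le r^+$, with equality exactly on the axis $x_2=\dots=x_q$. On this axis $\Phi$ acts on $r$ by the increasing bounded function
$$g(r)=\left(\frac{(a+1)r+a(q-1)}{ar+a(q-1)+1}\right)^s.$$
In general $r(\Phi(x))\ge g(r(x))$, because the second largest coordinate is at least $1/(r+q-1)$. Also $r^+(\Phi(x))\le g(r^+(x))$, by convexity of $(a+t)^s$.

Let $\psi(t)=\log g(e^t)-t$. With $r=e^t$,
$$\psi'(t)+1=\frac{s(aq+1)\,r}{((a+1)r+a(q-1))(ar+a(q-1)+1)}.$$
The right side equals $s(1-\beta)$ at $r=1$. It increases up to a point $r_0\ge1$ and then decreases to 0, and $r_0>1$ when $q\ge3$. By (3.2), $\psi'$ is first positive and then negative on $t>0$.

Since $\psi(0)=0$, the map $g$ has a unique fixed point $r^*>1$. It attracts $(1,\infty]$ and has $0<g'(r^*)<1$. Let $\xi^1$ be the axis point with ratio $r^*$. Part (a) follows from
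$$g^k(r(x))\le r(\Phi^k(x))\le r^+(\Phi^k(x))\le g^k(\infty).$$

A solution in (c) satisfies $r\ge g(\min(g(r),r^*))$ and $r^+\le g(\max(g(r^+),r^*))$. This forces $r=r^+=r^*$.

For (b), the derivative at $\xi^1$ has eigenvalue $g'(r^*)$ along the axis, and $s\xi^1_2/(a+\xi^1_2)$ on the orthogonal tangent directions. The function $(a+t)^s/t$ first decreases and then increases, and it takes equal values at $\xi^1_2<\xi^1_1$. Its derivative at $\xi_2^1$ is therefore negative, which says that the second eigenvalue is below 1. **Q.E.D.**

For $q\ge3$ the process is not monotone, but it can be compared with a monotone one. Let
$$D=\{x\in\Delta:\ x_1,x_2\ge x_3=\dots=x_q\},$$
ordered by $x\le x'$ if $x_1\le x_1'$ and $x_2\ge x_2'$. This set is convex and invariant under $\Phi$. Its least element is $e_2$ and its greatest is $e_1$. For $y\in\Delta$ and $x\in D$, write $y\succeq x$ if
$$\sum_{j\in J}y_j\le x_2+(|J|-1)x_3\quad\text{for all nonempty }J\subseteq\{2,\dots,q\}.$$
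For $q=2$, take $D=\Delta$ and omit the terms with $x_3$.

**Lemma 3.** *Every $y$ satisfies $y\succeq e_2$. For $y\in D$, $y\succeq x$ is equivalent to $y\ge x$. If $y\succeq x$, then $\ell_1(y)\ge\ell_1(x)$, and $y\succeq x'$ for all $x'\le x$. The relation $\succeq$ is preserved by convex combinations and by $\Phi$.*

*Proof.* The bound is affine in $|J|$, with extreme values $x_2$ and $1-x_1$. This gives every claim except the one about $\Phi$.

Let $p(t)=(a+t)^s$. Sort $y_2\ge\dots\ge y_q$, so that it suffices to treat $J=\{2,\dots,k\}$. The vector $(y_2,\dots,y_k)$ is weakly submajorized by $(x_2,\dots,x_k)$. As $p$ is increasing and convex, $\sum_Jp(y_j)\le\sum_Jp(x_j)$. On the complement of $J$, which contains 1, convexity gives
$$\sum_{j\notin J}(p(y_j)-p(x_j))\ge(p'(x_1)-p'(x_3))(y_1-x_1)+p'(x_3)\sum_{j\notin J}(y_j-x_j)\ge0.$$
Hence $\Phi(y)$ gives $J$ no more mass than $\Phi(x)$ does. **Q.E.D.**

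One more property follows by writing $1/\Phi_c=\sum_j((a+F_j)/(a+F_c))^s$:

$$\text{along }e_1-e_2,\ \Phi_1\text{ increases and }\Phi_2\text{ decreases, at rates bounded away from }0.\tag{3.3}$$

## 4. Proposed Reduction

The reduction is first built from idealized cells and then realized as a graph.

**4.1. Gates.** A *network* is a weighted undirected graph whose nodes, called *cells*, hold vectors in $\Delta$. The field at a cell is the weighted average of its neighbors' vectors. In an *$\epsilon$-run*, cells are updated in order, and a cell with field $F$ receives an arbitrary vector in $(1-\epsilon)\Phi(F)+\epsilon\Delta$.

A *gadget* is a network with input edges and an output cell. Further edges at the output, its *load*, may lead to arbitrary vectors. The guarantees of a gadget must hold whenever the total weight of the load is at most a stated *capacity*. All weights are rational, and a gadget may be rescaled.

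Fix a small $\eta>0$. A cell *reads* $c$ if its vector lies in $(1-\eta)\xi^c+\eta\Delta$. It is *Boolean* if it reads 1 (true) or 2 (false).

**Lemma 4.** *For all $\mu,\eta>0$ there are $\epsilon>0$ and a gadget of positive capacity, called a gate, with the following property. In any sweep of an $\epsilon$-run in which the weighted average of the inputs has $\ell_c\ge\mu$, the output reads $c$.*

*Proof.* Take a path $Y_0,\dots,Y_k$, updated in this order. Its inputs have total weight 1 at $Y_0$, the edge $Y_{j-1}Y_j$ has weight $\rho^j$, and the capacity is $\rho^{k+1}$. As $\rho,\epsilon\to0$, the output tends uniformly to $\Phi^{k+1}$ of the input average. Choose $k\ge1$ by Lemma 2(a), and then $\rho$ and $\epsilon$. **Q.E.D.**

**4.2. A latch with gain.** Gates lose weight, so a long chain of them would need exponentially large degrees. The next gadget recovers the loss.

**Lemma 5.** *For every sufficiently small $\eta$ and every $\Gamma$, there are $\tau$, $\epsilon>0$ and a gadget, called a latch, with a data input and a control input. Its capacity is at least $\Gamma$ times the weight of its data edge, and in every $\epsilon$-run it behaves as follows for $c\in\{1,2\}$. If both inputs read $c$ for $\tau$ consecutive sweeps, the output reads $c$ in the last of them. The output continues to read $c$ as long as both inputs are Boolean and at least one reads $c$.*

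The control will be tuned to fall just short of flipping the latch by itself. A long tail will shield this tuning from the load.

*Proof.* Take a path $Z_0,\dots,Z_k$, updated in this order, where $Z_jZ_{j+1}$ has weight $\rho^j$ and the load at $Z_k$ is at most $\rho^k$. Put $\delta=\rho^k/\Gamma'$, with $\Gamma'$ fixed at the end of the proof. The control is first restored by a gate of accuracy $\eta\delta$. It and the data are joined to $Z_0$ with total weight $b/(1-b)$, split in the ratio $(1-\delta):\delta$. If $u$ is their weighted average, the fields are
$$F_0=(1-b)Z_1+bu,\qquad F_j=\frac{Z_{j-1}+\rho Z_{j+1}}{1+\rho}\quad(1\le j\le k),$$
where $Z_{k+1}\in\Delta$ is arbitrary. This also covers loads lighter than $\rho^k$.

By symmetry take $c=1$. Put
$$u(\omega)=(1-2\eta\delta)(\omega\xi^1+(1-\omega)\xi^2)+2\eta\delta e_2.$$
For Boolean inputs, $u$ is a mixture in which their two ideal values each have weight at least $\delta/2$, and together at least $1-2\eta\delta$. Thus $u\succeq u(1)$ if both read 1, and $u\succeq u(\delta/2)$ if one does.

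The *lower system* is the sweep on $D^{k+1}$ with $u=u(1)$, $Z_{k+1}=e_2$ and updates $(1-\epsilon)\Phi(F_j)+\epsilon e_2$. By Lemma 3 it is monotone, and its iterates from $(e_2,\dots,e_2)$ increase to its least fixed point. Every $\epsilon$-run in which both inputs read 1 dominates these iterates. The *upper system* is its mirror image under exchanging colors 1 and 2.

The constants are chosen in the order $\rho,k,\epsilon,b$. Below, $o(1)$ tends to 0 with $\rho+\delta+\epsilon$, uniformly in $k$ and $b$.

*Step 1: tuning.* At a fixed point of the upper system, $Z_0$ solves
$$z=\Phi((1-b)\Phi(z)+b\xi^2)\tag{4.1}$$
up to $o(1)$. For some constant $b_0>0$ and all $b\le b_0$, the upper system preserves $(B_1\cap D)^{k+1}$, so it has a fixed point there by Brouwer's theorem.

For $b\ge b_0$, (4.1) has no solution with $z_1=z_2$. For $b\ge b_1$, where $b_1<1$ satisfies $b_1m>1-b_1$, every solution has $z_1<z_2$. By compactness there is a constant $\mu>0$ such that, when $\rho+\delta+\epsilon$ is small, upper fixed points have $|\ell_1(Z_0)|\ge\mu$ for $b\ge b_0$, and $\ell_1(Z_0)<0$ for $b\ge b_1$.

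Let $b^*\in[b_0,b_1)$ be the largest $b$ admitting an upper fixed point $\bar Z$ with $\ell_1(\bar Z_0)\ge0$. Then $\ell_1(\bar Z_0)\ge\mu$. Choose a rational $b$ with $b^*<b<\min(b_1,b^*+\eta\delta)$.

*Step 2: writing.* At this $b$, every upper fixed point has $\ell_2(Z_0)\ge\mu$. By reflection, the least lower fixed point $\underline Z$ has $\ell_1(\underline Z_0)\ge\mu$. Lemma 2(c) and compactness give $\underline Z_0=\xi^1+o(1)$.

The point $\bar Z_0$ is within $o(1)$ of a solution $z\in D$ of (4.1), for some parameter at least $b_0$, with $\ell_1(z)\ge\mu$. Replace $\xi^2$ by $\xi^1$ in (4.1) and iterate from $z$. The iterates increase, and by Lemma 2(c) their limit is $\xi^1$. Hence $z\le\xi^1$, and (4.1) gives
$$z\le\Phi((1-b_0)\xi^1+b_0\xi^2).$$
By (3.3), the right side lies strictly below $\xi^1$ in both coordinates of the order. So $\bar Z_0$ lies strictly below $\underline Z_0$. While both inputs read 1, every run therefore has $Z_0\succeq\bar Z_0$ from some fixed sweep $\tau_1$ on.

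*Step 3: shielding.* Pin $Z_0=\bar Z_0$ and let $Z_1^-,\dots,Z_k^-$ be the least fixed point of the rest of the lower system. Both this sequence and $\bar Z$ satisfy $Z_j=\Phi(Z_{j-1})+o(1)$. By Lemma 2(a,b), their values and fields lie in the interior of $B_1$ for $j>j_0$, where $j_0$ does not depend on $k$.

Let $d_j=|\bar Z_j-Z_j^-|$, so that $d_0=0$ and $d_{k+1}\le2$. Then
$$d_j\le\lambda_j(d_{j-1}+\rho d_{j+1})+2\epsilon,$$
where $\lambda_j=C_0$ for $j\le j_0$ and $\lambda_j=\lambda$ afterwards. Eliminating from the left gives $d_j\le\kappa_jd_{j+1}+O_k(\epsilon)$, with $\kappa_0=0$ and, for small $\rho$,
$$\kappa_j=\frac{\lambda_j\rho}{1-\lambda_j\kappa_{j-1}}\le\frac{\lambda_j\rho}{\sqrt\lambda}.$$
Therefore
$$d_1\le2(C_0/\lambda)^{j_0}(\rho\sqrt\lambda)^k+O_k(\epsilon).$$
Since $\delta=\rho^k/\Gamma'$, one can choose $k$ and then $\epsilon\le\eta\delta$ so that $d_1\le\eta\delta/2$.

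It follows that there are $\tau_2$ and $Z_1'\in D$, with $|Z_1'-\bar Z_1|\le\eta\delta$, having the following property. Whenever $Z_0\succeq\bar Z_0$ has held for the last $\tau_2$ sweeps, $Z_1\succeq Z_1'$ and $\ell_1(Z_k)\ge m/2$.

*Step 4: holding.* In that situation, suppose that in the next sweep the inputs are Boolean and one reads 1. Let $\bar F_0$ be the field at $Z_0$ in the fixed point $\bar Z$. Then
$$F_0\succeq F':=(1-b)Z_1'+bu(\delta/2)=\bar F_0+\tfrac12b\delta m(e_1-e_2)+O(\eta\delta),$$
with a constant independent of $\eta$ and $k$. For small $\eta$, (3.3) gives
$$(1-\epsilon)\Phi(F')+\epsilon e_2\ \ge\ (1-\epsilon)\Phi(\bar F_0)+\epsilon e_1=\bar Z_0.$$
Thus $Z_0\succeq\bar Z_0$ persists.

Take $\tau=\tau_1+\tau_2$ and append a gate to $Z_k$ as the output. This gate loses a fixed factor in capacity, and the data edge has weight at most $\delta/(1-b_1)$. A large enough $\Gamma'$ therefore gives gain $\Gamma$. **Q.E.D.**

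**4.3. Evaluating a quantified formula.** Consider $Q_1x_1\cdots Q_nx_n\,\varphi$, where $\varphi$ is a 3-CNF, padded to have at most $n$ clauses and $n$ large. Deciding its truth is PSPACE-complete (Stockmeyer and Meyer 1973).

For $z=(z_1,\dots,z_n)$ with $z_i\in\{1,2\}^2$, let $f_n(z)$ be the value of $\varphi$ with $x_i$ and $\neg x_i$ replaced by the two entries of $z_i$. Let $f_{i-1}(z)$ be the OR of $f_i(z,12)$ and $f_i(z,21)$ if $Q_i=\exists$, and their AND otherwise. Then $f_0$ is the truth value of the formula.

The network uses two *references* $R_1,R_2$ and a supply of *hubs*, each with a cell called its *tap*. These are realized in Section 4.4. A hub has a color and a type $c\in\{1,2\}$. Let $U_{h,t}$ be independent uniform variables on $[0,1]$, and put $\gamma=\Phi((\xi^1+\xi^2)/2)_1\le1/2$. A run is *regular* if:

- it is an $\epsilon$-run on all gadgets, and each $R_c$ reads $c$;
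- in each tap, the current color of the hub has lead at least a constant $\mu_0$;
- a hub $h$ of type $c$ has color $c$ at time $t$ if $U_{h,t}\le\gamma(1-n^{-3/2})$, and does not if $U_{h,t}>\gamma(1+n^{-3/2})$.

Lemma 4 supplies the following components.

- *MAJ* is a gate on three inputs of equal weight. Taking $R_2$ or $R_1$ as one input gives AND or OR.
- The *guarded gate* $[X,X';Y]$ has weights $\frac{1-\kappa}2,\frac{1-\kappa}2,\kappa$, with $0<\kappa<m/4$. If $X$ and $X'$ read $c$, it reads $c$ whatever $Y$ holds. If they read 1 and 2, it copies a Boolean $Y$.
- A *delay* is a one-input gate whose first cell is updated before its input.
- A *$c$-coin* restores the tap of a hub of type $c$ by a gate. A second gate combines the result with $R_c$ and $R_{3-c}$, with weights $2:2:3$. The coin reads $c$ if the hub has color $c$, and $3-c$ otherwise.

A *sampler* of a cell $Y$ has two *generators*. The first, $S_1$, is the AND of $L$ new 1-coins. The second, $S_2$, is the OR of $L$ new 2-coins. Put $S_1'=[S_1,R_2;Y]$ and $S_2'=[S_2,R_1;Y]$. The output is a latch with $\Gamma=1$. Its two inputs are the OR of the last $\tau$ values of $S_1'$ and the AND of the last $\tau$ values of $S_2'$. A *rail* is the same device with $S_c'=S_c$.

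A time is a *$c$-write* if $S_1',S_2'$ both read $c$. It is *idle* if they read 2 and 1 respectively. Lemma 5 gives:

> (W) If $t'$ is a $c$-write and all other times in $(t'-\tau,t]$ are idle, the output reads $c$ throughout $[t'+\tau,t]$.

The network has $n$ levels, and level $i$ has two rails. Balanced trees of gates compute $f_n$ of the rails, with output $O_n$. Level $i$ then turns $O_i$ into $O_{i-1}$:

1. $Y_i$ is the MAJ of $O_i$ and the two rails of level $i$.
2. A constant number $K$ of samplers sample $Y_i$.
3. A threshold gate spreads weight $4/5$ evenly over the samplers. It puts weight $1/5$ on $R_1$ if $Q_i=\exists$, and on $R_2$ otherwise.
4. $O_{i-1}$ is a latch whose data is the threshold gate and whose control is a new 1-coin.

The final output is $[R_1,R_2;O_0]$. Apart from the first cells of delays, every component is updated after its inputs.

The path from $O_i$ to the data edge in item 4 is one of two fixed arrangements of gadgets. Give that edge weight 1 and scale the gadgets backwards so that every load is within capacity. The load on $O_i$ is then at most a constant $\Gamma$. Using this gain in item 4 lets the same scales serve at every level.

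All other components lie in $O(\log n)$ layers, provided $L=O(n)$, and only the rails have unbounded fan-out. Scaling these backwards too, and clearing denominators, gives polynomially bounded integer weights.

**Lemma 6.** *Fix a sufficiently small $\zeta>0$. One can choose $K$, lengths $L=O(n)$ and windows $W_n\le\dots\le W_0=2^{O(n)}$ as follows. For each $i$, $t$ and $z\in(\{1,2\}^2)^i$ there is an event $E_i(z,t)$ of probability at least $1-\zeta$. It is determined, by a rule independent of $t$, by the variables $U$ of levels greater than $i$ during $(t-W_i,t]$. If it occurs, and throughout that window the run is regular and the rails of levels at most $i$ read $z$, then $O_i$ reads $f_i(z)$ at time $t$.*

*Proof.* A generator is *quiet* if one of its variables exceeds $\gamma(1+n^{-3/2})$. It *fires* if all are at most $\gamma(1-n^{-3/2})$. An *alarm* of a sampler or rail is a time at which its generators are not both quiet. It is a *$c$-alarm* if $S_c$ fires and the other generator is quiet.

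Times without an alarm are idle. For a rail, a $c$-alarm is a $c$-write. For a sampler, it is a $c$-write if $Y$ reads $c$, and is idle if $Y$ reads $3-c$. Alarms occur independently at different times, with probability between $\gamma^L$ and $3\gamma^L$. If $L=O(n)$ and $\gamma^L\le\zeta$, an alarm is a $c$-alarm with probability $1/2-O(\zeta)$ for each $c$.

Choose $M$ with $(2/3)^M\le\zeta$. Given $W$ and at most $K$ devices, where $K\ge2$, one can choose $L=O(\log W)$ and $W'=O(W)$ such that the following has probability at least $1-\zeta/3$:

> (S) Each device has at least $M$ alarms in $(t-W'/2,t]$. All their alarms in $(t-W',t]$ are more than $2W$ from each other and from $t$.

Indeed, take $W'\approx J\gamma^{-L}$ with $J$ a large constant, which secures the first condition. The second fails with probability $O(K^2JW\gamma^L)$, so let $W\gamma^L$ be of the order of a small constant.

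The proof is by downward induction on $i$. For $i=n$ the event is the whole space. Let $W_n\ge\tau$ be a constant so large that, within $W_n$ sweeps, the control coin in item 4 is forced to either prescribed value for a full writing time of its latch, with probability at least $1-\zeta/3$.

Assume the claim for $i$, and fix values $z$ for the rails of levels below $i$. Apply (S) with $W=W_i$ to the two rails of level $i$, obtaining $W'$. By (W), their latest alarms determine a pair $z_i$ that they read throughout $(t-W_i,t]$, except with probability $O(\zeta)$. Each of the four pairs has probability at least $1/4-O(\zeta)$.

If $z_i$ is so determined and $E_i((z,z_i),t)$ occurs, define the *forecast* at $t$ to be $\mathrm{MAJ}(z_i,f_i(z,z_i))$. Otherwise leave it undefined. It depends on the last $W'$ sweeps, and under the hypotheses of the lemma $Y_i$ reads it whenever it is defined. The forecast is 1 with probability at least $\theta-O(\zeta)$, and 2 with probability at least $1-\theta-O(\zeta)$, where
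$$\theta=\tfrac14\left(1+\mathbb 1[f_i(z,12)=1]+\mathbb 1[f_i(z,21)=1]\right).$$

Now apply (S) with $W=W'$ to the $K$ samplers, and call the resulting window $W_{i-1}$. Condition on alarm times satisfying (S). The forecasts at these times use disjoint windows and do not involve the samplers' own variables. They are therefore independent of each other and of the types of the alarms.

Thus, independently, each alarm is certified as a 1-write, a 2-write or idle, with probabilities $\theta/2$, $(1-\theta)/2$ and $1/2$, up to $O(\zeta)$. Examine the last $M$ alarms of each sampler, and take the latest that is not certified idle. By (W), the samplers are independently certified to read 1 or 2 throughout $(t-W',t]$, with probabilities at least $\theta-O(\zeta)$ and $1-\theta-O(\zeta)$. The constants here are absolute.

Choose $K$ by Hoeffding's inequality so that the certified fractions also satisfy such bounds, except with probability $\zeta/3$. The input average of the threshold gate is then
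$$\omega\xi^1+(1-\omega)\xi^2+O(\zeta+\eta),$$
where $\omega=(4\theta+1)/5$ for $\exists$ and $\omega=4\theta/5$ for $\forall$. In both cases $\omega\ge3/5$ if $f_{i-1}(z)=1$, and $\omega\le2/5$ otherwise. For small $\zeta$ and $\eta$ the correct color has lead at least $m/10$. The gate therefore reads $f_{i-1}(z)$ for the last $W'\ge W_n$ sweeps.

Except with probability $\zeta/3$, the control coin makes the latch adopt this value, and Lemma 5 keeps it there. Let $E_{i-1}(z,t)$ be the event that none of the three exceptions occurs. Finally, $W_{i-1}=O(W_i)$ gives $W_0=2^{O(n)}$ and $L=O(n)$. **Q.E.D.**

**4.4. From the network to a graph.** Let $P$ be a prime of polynomial size that exceeds $n^6$ and all weights, including the tap weights below.

- Each cell, including each tap, becomes an independent set indexed by $\mathbb F_P^2$. Its vector is its list of color frequencies. An edge of weight $w$ joins $(x,y)$ to $(x',y')$ when $y+y'-xx'\in\{1,\dots,w\}$, and so is $wP$-regular.
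- Each reference becomes a complete bipartite graph between a *core* of size $N_1$ and a *shell* of size $N_2$. Its vector is that of the core. An edge of weight $w$ to a reference joins every vertex of the cell to a fixed set of $wP$ core vertices.
- Each hub is one vertex, joined to all of both cores. It is joined to each vertex of its tap by a private bundle of $wP$ paths of length two, where the tap weight $w$ is a large constant times the load of the tap. The middle vertices are called *relays*.
- The vertex $u$ lies in the core of $R_1$. A new vertex $v$ is joined to $u$ and to all vertices of the final output cell.

If $N_0$ vertices lie outside the references, take $N_1=nPN_0$ and $N_2=nN_0N_1(N_1+1)^{2q}$. The graph is simple and has polynomial size. The sweep order is: shells, cores, first cells of delays, hubs, relays, the remaining cells in network order, and $v$. From here on, $o(1)$ refers to $n\to\infty$.

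**Lemma 7.** *Under $\pi_T$, with probability $1-o(1)$ the two reference vectors lie in balls $B_{c_1}$ and $B_{c_2}$. The law of $(c_1,c_2)$ is within $o(1)$ of uniform.*

*Proof.* First take an isolated reference, and put $B=\bigcup_cB_c$. By Lemma 2(b) and Hoeffding's inequality, it leaves $B$ in one sweep with probability at most $e^{-c_0N_1}$, for a constant $c_0>0$.

Given the shell, the core vertices are independent with a common law $y$. Let $c$ maximize $y_c$. The law $(1-\mu)y+\mu e_c$ has lead at least $\mu$ and is at most $(1+q\mu)y$ coordinatewise. So from any state, the core attains lead $\mu/2$ with probability at least $\frac12e^{-q\mu N_1}$. By Lemma 2(a), it then reaches $B$ after a constant number of sweeps with probability at least $1/2$.

Take $\mu=c_0/(2q)$. Balancing the stationary flows into and out of $B$ over this many sweeps gives the complement of $B$ probability $O(e^{-c_0N_1/2})$. Independence and symmetry prove the lemma for two isolated references.

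In the full graph, outside edges change the field of a core vertex by $O(N_0/N_2)$. Given any coloring, the law of the next color counts of the two cores is therefore within a factor $e^{\pm\nu}$ of the isolated one, where $\nu=O(N_0N_1/N_2)$.

Average these laws under $\pi_T$, conditionally on the current counts. This gives a kernel on $S\le(N_1+1)^{2q}$ states, whose stationary law is the $\pi_T$-law of the counts. By the Markov chain tree theorem, a stationary probability is proportional to a sum of products of $S-1$ transition probabilities. The two stationary laws thus agree within a factor $e^{\pm2\nu S}=1+o(1)$, as in (O'Cinneide 1993). **Q.E.D.**

**Lemma 8.** *Start with reference vectors in $B_{c_1}$ and $B_{c_2}$, and run $n+W_0$ sweeps. With probability $1-o(1)$, throughout the last $W_0$ sweeps the reference vectors are $\xi^{c_i}+O(n^{-2})$ and the gadgets perform an $\epsilon$-run. If $c_1\ne c_2$, the run is moreover regular, after renaming these colors 1 and 2.*

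*Proof.* Consider the shells, cores, designated core subsets, cells and bundles. Each has at least $P$ vertices, which are updated independently given the preceding coloring. By Hoeffding's inequality, a color frequency in such a set deviates from its conditional mean by more than $P^{-1/3}$ with probability at most $2e^{-2n^2}$. A union bound over $2^{O(n)}$ sweeps shows that, with probability $1-o(1)$, this never happens. Assume so.

*References and hubs.* A reference vector evolves by $\Phi^2$, with error $O(P^{-1/3})$. By Lemma 2(b) it is $\xi^{c_i}+O(n^{-2})$ after $n$ sweeps, as is the vector of each designated subset. A hub therefore has field $(\xi^{c_1}+\xi^{c_2})/2+O(n^{-2})$. If $c_1\ne c_2$, it takes the color of its type with probability $\gamma+O(n^{-2})$. Realize this choice by comparing $U_{h,t}$ with that probability.

*Gadget cells.* For fixed $j$, let $A$ be the 0–1 matrix of the relation $y+y'-xx'=j$. Then $AA^{\mathsf T}$ has diagonal entries $P$, entries 1 between points with different $x$, and entries 0 otherwise. Its eigenvalues are $P^2$ on constants, and $P$ or 0 on their orthogonal complement.

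Hence, for any coloring, the frequencies seen by the vertices of a cell across a network edge differ from the neighboring cell's vector by $O(P^{-1/2})$ in root mean square. As $\Phi$ is Lipschitz, the new vector is $\Phi(F)+o(1)$, where $F$ is the network field. The edges to $v$ add an error $O(1/P)$. Since the coordinates of $\Phi$ are at least $\phi_0$, this is an $\epsilon$-run.

*Taps.* Suppose that a hub has just taken color $\chi$, and that a vertex of its tap has old color $j$. Its relays have field $(e_\chi+e_j)/2$. Its new law is therefore $\Phi^2((e_\chi+e_j)/2)$, up to $o(1)$ and an error proportional to the relative load.

In this law the lead of $\chi$ is nonnegative, and it is a positive constant when $j=\chi$. After the first sweep, at least a fraction $\phi_0/2$ of the tap has $j=\chi$. By concavity of the lead, a small enough relative load leaves the tap with $\ell_\chi\ge\mu_0$, where $\mu_0>0$ depends only on $q,\beta,T$. **Q.E.D.**

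**4.5. Proof of Theorem 2.** Start from $\pi_T$ and examine the coloring at time $n+W_0$, which also has law $\pi_T$. Apply Lemmas 7 and 8, and then Lemma 6 with $i=0$. Except with probability $\zeta+o(1)$, the final guarded gate reads a color $c$ determined as follows:

- if $c_1=c_2$, then $c=c_1$;
- if $c_1\neq c_2$, then $c=c_1$ for a true formula and $c=c_2$ for a false one.

Given $(c_1,c_2)$, the vertex $u$ has law $\xi^{c_1}+o(1)$. The vertex $v$ is updated last. Outside the exceptional event, its law given all other colors is $\xi^c+O(\eta)+o(1)$. Hence
$$\pi_T(u,v\text{ share a part})=\mathbb E\langle\xi^{c_1},\xi^c\rangle+O(\zeta+\eta)+o(1).$$
For a true formula the main term is $|\xi^1|^2=1/q+(1-1/q)m^2$. For a false formula it is $1/q$, up to $o(1)$, because $c_2$ is asymptotically uniform and independent of $c_1$. Small $\zeta$ and $\eta$ and large $n$ make the error less than $\epsilon_0$. This proves hardness.

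For membership, $2^{O(|V|)}$ sweeps approximate $\pi_T$ to any constant accuracy, by Section 3.1. Entries of the corresponding matrix power can be computed in polynomial space by recursive squaring, with polynomially many bits of precision. **Q.E.D.**

**4.6. Parameter settings.** The constants are fixed in the order $\zeta$, $K$, $\eta$, the gates, the sampler latch, $\Gamma$, the latch in item 4, $\epsilon$ and $W_n$. They depend only on $q,\beta,T,\epsilon_0$ and are built into the reduction.

The values recommended for StochColor are $q=100$, $\beta=0.9$ and $T=0.1$, which satisfy (3.2). Here $a=0.09$ and $g(10^4)>10^4$, so $m=(r^*-1)/(r^*+99)>0.99$. The two probabilities in Theorem 2 are then $0.01$ and a number above $0.98$. With the same $\beta$ and $T$ but two colors, Theorem 1 gives polynomial mixing.

## 5. Conclusions and future directions

With two colors, the slow cooling limit of StochColor changes from efficiently samplable to PSPACE-complete as $T$ falls below $1-\beta$, although a monochromatic coloring remains a most likely state throughout. With more colors, hardness holds for all $T\le1-\beta$.

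These are worst-case statements about the limit. They do not assess the partitions obtained with a fixed cooling rate. For $q\ge3$, the range $1-\beta<T\le(1-\beta)q^{1-T}$ is left open. It also remains to decide whether hardness persists for bounded degrees, or when vertices are updated in random order.
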